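# Convergence Curves and Optimal Parameters of the Hermitian and Skew-Hermitian Splitting Method for General Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence of the stationary Hermitian/skew-Hermitian splitting (HSS) iteration is studied as a function of its parameter, for positive definite matrices of arbitrary order. The number of steps needed to halve the error in the contraction norm of the method is shown to obey a Lipschitz law and a law involving the two medians of the eigenvalue moduli of the Hermitian and skew-Hermitian parts. When the medians coincide, these laws describe the possible curves on compact parameter intervals up to a logarithmic scaling factor, which cannot be removed. Moreover, every positive continuous function on such an interval, once multiplied by a small constant, is approximated to any relative accuracy by one minus the HSS spectral radius of a real matrix. Finally, suppose that some parameter halves the error in $k$ steps. Then $O(k\log k)$ candidates computed from the eigenvalues of the two parts include one that does so in $O(k)$ steps, and this number of candidates is optimal in order.

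**Keywords:** Non-Hermitian matrix, splitting iteration method, optimal iteration parameter, prescribed convergence curve.

**AMS(MOS) Subject Classifications:** 65F10, 15A29, 15A60.

## 1 Introduction

Consider the system of linear equations

$$Ax=f,\qquad A=H+S\in\mathbb C^{n\times n},\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*),\tag{1.1}$$

where $A$ is positive definite, that is, $H$ is Hermitian positive definite. The *Hermitian/skew-Hermitian splitting* (**HSS**) iteration of Bai, Golub and Ng [3] solves (1.1) by alternating between $\alpha I+H$ and $\alpha I+S$. It converges for every $\alpha>0$, at a speed that depends strongly on $\alpha$.

Bai, Golub and Li [2] studied the best $\alpha$ for real 2-by-2 matrices and for 2-by-2 block matrices with scalar diagonal blocks. They derived short lists of candidates from the extreme eigenvalues of $H$ and $S$, and proposed to use such lists for general matrices. Optimal parameters for some saddle-point problems are given in [1, 4, 5], and estimates based on Frobenius norms in [6, 9]. These works leave open which convergence curves can occur for general matrices, and how much the eigenvalues of $H$ and $S$ reveal about the best parameter.

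In this paper we address both questions. Let $N$ be the number of steps needed to halve every error in the norm in which HSS contracts. In Section 3 we show that $\alpha$ is always within a factor $8N$ of one of the two *medians* of the $2n$ eigenvalue moduli of $H$ and $S$. We also show that $1/N$ is comparable to a Lipschitz function of $\ln\alpha$.

Section 4 contains the converse, for coinciding medians and compact parameter intervals. After a logarithmic scaling, which is necessary, every function obeying these two laws occurs for a real matrix, up to absolute constants. For the spectral radius $\rho$ we show that $1-\rho$ can approximate a small multiple of any positive continuous function. Any finite family of these curves can be produced with the same eigenvalues of $H$, the same eigenvalues of $S$, and the same field of values. This is an HSS counterpart of the theorem of Greenbaum, Pták and Strakoš [8] on GMRES, although our curves are functions of the parameter and our common eigenvalues are not arbitrary.

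In Section 5 we determine what replaces the short lists of [2] for general matrices. If the best value of $N$ is at most $k$, then the number of candidates needed to guarantee $N=O(k)$ from these data is of exact order $k\ln k$.

All results concern the stationary iteration with exact inner solves. The orders and condition numbers of the constructed matrices are not prescribed. Throughout, $\|\cdot\|$ is the Euclidean norm and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 The HSS Iteration

We begin by recalling the method of [3].

**The HSS Iteration Method.** Choose $\alpha>0$ and $x^{(0)}\in\mathbb C^n$. For $k=0,1,2,\ldots$, solve

$$\begin{cases}(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\\ (\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+f.\end{cases}$$

We regard all quantities as functions of $s=\ln\alpha$, and write

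$$C_X=(\alpha I-X)(\alpha I+X)^{-1},\qquad T(s)=C_HC_S .$$

The iteration matrix is $(\alpha I+S)^{-1}T(s)(\alpha I+S)$, and its spectral radius is denoted by $\rho(s)$. Since $C_S$ is unitary, the following holds.

**Theorem 2.1** ([3]). *For every positive definite $A$ and every $\alpha=e^s$,*

$$\rho(s)\le\|T(s)\|=\max_{\lambda\in\lambda(H)}\frac{|\alpha-\lambda|}{\alpha+\lambda}<1 .$$

*The bound is smallest at $\tilde\alpha=\sqrt{\lambda_{\min}(H)\lambda_{\max}(H)}$.*

Thus the error $x^{(k)}-A^{-1}f$ contracts in the norm $\|(\alpha I+S)\,\cdot\,\|$. The number of steps needed to halve every error in this norm is

$$N(s)=\min\{k\mid \|T(s)^k\|\le\tfrac12\}.$$

We also use the distance to instability (cf. [12]),

$$\psi(s)=\min\{\|(zI-T(s))y\| \mid |z|=1,\ \|y\|=1\}.$$

The upper bound for $N$ below is a discrete form of a semigroup estimate of Wei [13].

**Lemma 2.2.** *It holds that*

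$$0<\psi\le1-\rho\qquad\text{and}\qquad \frac1{2\psi}\le N\le\frac{2\pi}{\psi}.$$

*Proof.* We have $\psi\ge1-\|T\|>0$, and testing with a dominant eigenvector gives $\psi\le1-\rho$. If $z$ and $y$ attain the minimum, then $\|T^ky-z^ky\|\le k\psi$. Hence

$$\|T^k\|\ge1-k\psi,\tag{2.1}$$

which gives the lower bound for $N$.

Now let $m=\lceil2\pi/\psi\rceil$ and $\chi_k=\sin(\pi k/m)$. For any unit vector $y$,

$$(zI-T)\sum_{k=1}^{m-1}\chi_kz^{-k}T^ky=\sum_{k=0}^{m-1}(\chi_{k+1}-\chi_k)z^{-k}T^{k+1}y .$$

Since $\|T^ky\|$ is nonincreasing, Parseval's identity on $|z|=1$ yields

$$\psi^2\|T^{m-1}y\|^2\sum\chi_k^2\le\sum(\chi_{k+1}-\chi_k)^2=4\sin^2\frac{\pi}{2m}\sum\chi_k^2 .$$

So $\|T^{m-1}\|\le\pi/(m\psi)\le\frac12$, and $N\le m-1\le 2\pi/\psi$. $\square$

## 3 Restrictions on the Convergence Curve

Arrange the moduli of the eigenvalues of $H$ and of $S$, with multiplicities, in a single list

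$$m_1\le m_2\le\cdots\le m_{2n}.$$

We call $m_n$ and $m_{n+1}$ the *medians* of $A$. If $m_n=0$, then terms involving $\ln m_n$ are omitted below.

**Theorem 3.1.** *Let $A\in\mathbb C^{n\times n}$ be positive definite. Then, for all real $s$ and $t$,*

$$\psi(s)\le4\max\{e^{-|s-\ln m_n|},\ e^{-|s-\ln m_{n+1}|}\},\tag{3.1}$$

$$|\psi(s)-\psi(t)|\le\tfrac32|s-t|.\tag{3.2}$$

*Moreover, for all real $s$,*

$$\int_{-\infty}^{\infty}\frac{(\psi(t)-2\psi(s))_+}{(t-s)^2}\,dt\le C.\tag{3.3}$$

*Proof.* For (3.1), consider three cases.

**Case 1.** Suppose $\alpha\ge m_{n+1}$. Take the spectral subspaces of $H$ and of $S$ for the eigenvalues of modulus at most $m_{n+1}$. Their dimensions add up to at least $n+1$, so they share a unit vector $y$. Both $\|C_Hy-y\|$ and $\|C_Sy-y\|$ are at most $2m_{n+1}/\alpha$. Hence $\|Ty-y\|\le4m_{n+1}/\alpha$.

**Case 2.** Suppose $\alpha\le m_n$. In the same way, the spectral subspaces for the moduli at least $m_n$ share a unit vector $y$. Both $\|C_Hy+y\|$ and $\|C_Sy+y\|$ are at most $2\alpha/m_n$. Hence $\|Ty-y\|\le4\alpha/m_n$.

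**Case 3.** Suppose $m_n<\alpha<m_{n+1}$. As $H$ has no eigenvalue in $(m_n,m_{n+1})$, every singular value of $T$ is at least $1-2\max\{m_n/\alpha,\alpha/m_{n+1}\}$. The same is then true of $\rho$, and (3.1) follows from $\psi\le1-\rho$.

The derivative of $(\alpha-\lambda)/(\alpha+\lambda)$ with respect to $s$ is $2\alpha\lambda/(\alpha+\lambda)^2$. Its modulus is at most $\frac12$ for positive $\lambda$, and at most $1$ for imaginary $\lambda$. Thus $\|T'(s)\|\le\frac32$, which proves (3.2).

For (3.3) we use the harmonic majorization familiar from the theory of the logarithmic integral [10]. Put $\varepsilon=\psi(s)$. Since $\psi\le1$, we may assume that $\varepsilon<\frac12$. Let $k=\lfloor1/(2\varepsilon)\rfloor$, so that $k\ge1/(4\varepsilon)$. The matrix $T(w)$ is analytic in $w=x+\mathrm iy$ for $|y|<\pi/2$. Hence

$$u(w)=k^{-1}\ln\|T(w)^k\|$$

is subharmonic there [11], and $u(s)\ge-4\varepsilon\ln2$ by (2.1). For $\alpha=e^w$ and $|y|\le1$,

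$$\|C_H\|\le1,\qquad \|C_S\|\le\left(\frac{1+|\sin y|}{1-|\sin y|}\right)^{1/2}\le e^{2|y|}.$$

So $v=2|y|-u$ is nonnegative for $|y|\le1$, and superharmonic in each of the two strips $0<|y|<1$.

The mean of $v$ over the circle $|w-s|=\varepsilon$ is at most $2\varepsilon-u(s)\le5\varepsilon$. We have $|y|\ge\varepsilon/2$ on two thirds of this circle, so $v(w)\le8\varepsilon$ at some such point $w$. The Poisson integral for the strip containing $w$ gives

$$8\varepsilon\ge\int_{-\infty}^\infty\frac{\sin(\pi|y|)\,v(t)\,dt}{2(\cosh\pi(x-t)-\cos\pi y)}\ge c\,\varepsilon\int_{|t-s|\le1}\frac{v(t)\,dt}{(t-s)^2+\varepsilon^2}.$$

For real $t$ we have $\|T(t)^k\|\le2^{-\lfloor k/N(t)\rfloor}$. By Lemma 2.2, this gives $v(t)\ge(\psi(t)/(2\pi)-4\varepsilon)\ln2$. Consequently,

$$\int_{|t-s|\le1}\frac{\psi(t)\,dt}{(t-s)^2+\varepsilon^2}\le C .$$

By (3.2), the integrand in (3.3) vanishes for $|t-s|\le2\varepsilon/3$. The range $|t-s|>1$ contributes at most $2$. This proves (3.3). $\square$

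By (3.1) and Lemma 2.2, a parameter that halves the error in $k$ steps is within a factor $8k$ of a median, whatever the order and the condition number of $A$ may be. As an illustration, take the 2-by-2 example of [2] in which $H$ has eigenvalues $1,2$ and $S$ has eigenvalues $\pm\mathrm i$. Both medians equal $1$, and the iteration matrix is nilpotent at $\alpha=1$.

**Remark 3.2.** Theorem 3.1 concerns the number of steps $N$. It is not asserted with $1-\rho$ in place of $\psi$, since $\rho$ does not account for transients. The constructions below control both quantities.

## 4 Matrices with Prescribed Convergence Curves

We say that two matrices of the same order have the *same spectral data* if

- their Hermitian parts have the same eigenvalues, with multiplicities;
- their skew-Hermitian parts have the same eigenvalues, with multiplicities; and
- their fields of values coincide.

Multiplying $A$ by a positive number translates its curves in $s$. So we normalize the medians of the constructed matrices to $1$.

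Our building block is a matrix for which HSS is slow at one prescribed parameter and recovers at a prescribed pace away from it. It comes with a twin that has no such slow parameter.

**Lemma 4.1.** *Let $\mathcal I$ be a compact interval, $s_0\in\mathbb R$ and $0<\eta\le\frac12e^{-|s_0|}$. Let $r:[0,\infty)\to[0,\infty)$ be nondecreasing, with*

$$\int_0^1\frac{r(t)}{t^2}\,dt\le1.\tag{4.1}$$

*Then there are unitarily similar Hermitian matrices $H$ and $H'$, and a skew-Hermitian matrix $S$, with the following properties.*

(a) *The extreme eigenvalues of $H$ are $\eta e^{s_0}$ and $e^{s_0}/\eta$. Among the eigenvalue moduli of $H$ and $S$, at most half are less than $1$ and at most half exceed $1$.*

(b) *The block $H+S$ satisfies $1-\rho(s_0)<2\eta$ and*

$$\psi(s)\ge c\min\{e^{-|s|},\ \eta+r(|s-s_0|)\},\qquad s\in\mathcal I.$$

(c) *The twin $H'+S$ satisfies $\psi(s)\ge ce^{-|s|}$ for $s\in\mathcal I$.*

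(d) *If $s_0=0$, then the field of values of the twin contains $\eta+\mathrm ib$ and $1/\eta+\mathrm ib$ for some $b\ge1/\eta$.*

The proof is given in Section 6. The next lemma assembles the blocks.

**Lemma 4.2.** *Let $R_1,\ldots,R_l$ be continuous on a compact interval $\mathcal I$. For every $j$ and every $s_0\in\mathcal I$, let $B_{j,s_0}$ be a block from Lemma 4.1 with $2\eta\le R_j(s_0)$. Then there are real positive definite matrices $A_1,\ldots,A_l$, with the same spectral data and with both medians equal to $1$, such that the following hold for $A_j$.*

(i) *$1-\rho(s)\le R_j(s)$ on $\mathcal I$, and $1-\rho(s)\le2e^{-|s|}$ on $\mathbb R$.*

(ii) *For $s\in\mathcal I$, the value $\psi(s)$ is at least the smaller of $ce^{-|s|}$ and the infimum of $\psi(s)$ over the blocks $B_{j,s_0}$. The same is true with $1-\rho$ in place of $\psi$.*

*Proof.* For a direct sum, each of $\psi$ and $1-\rho$ is the minimum of its values for the summands. Both are unchanged by unitary similarity and by complex conjugation.

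By continuity, $B_{j,s_0}$ satisfies $1-\rho<R_j$ in a neighborhood of $s_0$. For each $j$, select finitely many blocks whose neighborhoods cover $\mathcal I$. Let $B_j$ be the direct sum of

- the blocks selected for $j$;
- the twins of the blocks selected for all other indices;
- the scalar $1+\mathrm i$; and
- one further twin $B_0$, common to all $j$, with $s_0=0$ and $r=0$.

The matrix $B_j\oplus\overline{B_j}$ is unitarily similar to the real matrix

$$A_j=\begin{bmatrix}\operatorname{Re}B_j&-\operatorname{Im}B_j\\ \operatorname{Im}B_j&\operatorname{Re}B_j\end{bmatrix},$$

where the real and imaginary parts are taken entrywise. The scalar summand satisfies $e^{-|s|}\le\psi=1-\rho\le2e^{-|s|}$. With Lemma 4.1(c), this gives (i) and (ii).

The eigenvalues of the two parts of $A_j$ do not depend on $j$. By Lemma 4.1(a) and the presence of the scalar summand, fewer than half of their moduli are less than $1$, and fewer than half exceed $1$. So both medians equal $1$.

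By Lemma 4.1(d), the field of values of $B_0\oplus\overline{B_0}$ contains the rectangle $[\eta,1/\eta]\times\mathrm i[-1/\eta,1/\eta]$. Choose the $\eta$ of $B_0$ so small that this rectangle contains the fields of values of all other summands. Then every $A_j$ has the same field of values as $B_0\oplus\overline{B_0}$. $\square$

For a function $R$ on $\mathcal I$, define

$$r_s(d)=\sup\{(R(t)-2R(s))_+\mid t\in\mathcal I,\ |t-s|\le d\}.$$

We call $R$ *admissible* if it is continuous and

$$0<R(s)\le e^{-|s|},\qquad \int_0^1\frac{r_s(t)}{t^2}\,dt\le1\qquad\text{for all }s\in\mathcal I.\tag{4.2}$$

Apart from constants, the first condition is (3.1), and the second is (3.3) with a supremum in the numerator.

**Theorem 4.3.** *Let $R_1,\ldots,R_l$ be admissible on a compact interval $\mathcal I$. Then there are real positive definite matrices $A_1,\ldots,A_l$, with the same spectral data and with both medians equal to $1$, such that $A_j$ satisfies*

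$$cR_j\le\psi\le1-\rho\le R_j\qquad\text{and}\qquad\frac1{2R_j}\le N\le\frac C{R_j}\qquad\text{on }\mathcal I,$$

*as well as $1-\rho(s)\le2e^{-|s|}$ on $\mathbb R$.*

*Proof.* Obtain $B_{j,s_0}$ from Lemma 4.1 with $\eta=R_j(s_0)/2$ and with $r$ equal to the function $r_{s_0}$ of $R_j$. For $s\in\mathcal I$,

$$R_j(s)\le\min\{e^{-|s|},\ 4\eta+r(|s-s_0|)\}.$$

Thus every one of these blocks satisfies $\psi\ge cR_j$ on $\mathcal I$. The result follows from Lemmas 4.2 and 2.2. $\square$

**Corollary 4.4.** *Consider the following conditions on a function $R$ on a compact interval $\mathcal I$:*

$$0<R(s)\le e^{-|s|},\qquad |R(s)-R(t)|\le|s-t|.\tag{4.3}$$

*For every positive definite matrix with both medians equal to $1$, there is an $R$ satisfying (4.3) such that $c/R\le N\le C/R$ on $\mathcal I$.*

*Conversely, let $R$ satisfy (4.3), and put $\Lambda=1+\ln(1/\min R)$. Then there is a real positive definite matrix with both medians equal to $1$ such that $c\Lambda/R\le N\le C\Lambda/R$ on $\mathcal I$.*

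*Proof.* For the first assertion take $R=\psi/4$, and use Theorem 3.1 and Lemma 2.2. For the second, (4.3) gives $r_s(t)\le(t-\min R)_+$. The integral in (4.2) is therefore at most $\ln(1/\min R)$, and so $R/\Lambda$ is admissible. $\square$

**Remark 4.5.** The order of $\Lambda$ cannot be improved. Take $R(s)=\eta+|s|$ on $[-\frac14,\frac14]$ with $0<\eta\le\frac14$. Suppose that some positive definite matrix satisfies $\theta R\le\psi\le K\theta R$ on this interval. Then (3.3) at $s=0$ gives

$$\theta\int_0^{1/4}\frac{(t-2K\eta)_+}{t^2}\,dt\le C.$$

For fixed $K$ and small $\eta$, it follows that $\theta\le C/\ln(1/\eta)$.

If a smaller scale is allowed, then the shape of the spectral radius curve can be prescribed to any accuracy.

**Theorem 4.6.** *Let $g_1,\ldots,g_l$ be positive continuous functions on a compact interval $\mathcal I$, extended to $\mathbb R$ by their values at the end points, and let $0<\varepsilon<1$. For every sufficiently small $\theta>0$, there are real positive definite matrices $A_1,\ldots,A_l$ with the same spectral data such that $A_j$ satisfies*

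$$(1-\varepsilon)\,\theta g_j(s)\le1-\rho(s)\le\theta g_j(s),\qquad s\in\mathcal I.$$

*The upper bound holds on all of $\mathbb R$. In particular, every optimal parameter $\alpha^*$ minimizing the spectral radius for $A_j$ satisfies $g_j(\ln\alpha^*)\ge(1-\varepsilon)\max g_j$.*

*Proof.* Choose $d\in(0,1)$ such that $e^{-d}g_j(t)\ge(1-\varepsilon/2)g_j(s)$ for all $j$ whenever $|s-t|\le d$. Given $\theta$, choose a compact interval $\mathcal I'\supset\mathcal I$ outside which $2e^{-|s|}\le\theta g_j(s)$ for all $j$. Apply Lemma 4.2 on $\mathcal I'$ with

$$R_j=\theta g_j,\qquad r(t)=t^2,\qquad \eta=\tfrac12\min\{\theta g_j(s_0),\ e^{-|s_0|}\}.$$

Part (i) of that lemma gives the upper bound on $\mathbb R$.

Let $s\in\mathcal I$. For small $\theta$ we have $ce^{-|s|}\ge\theta g_j(s)$, so it suffices to prove the lower bound for each block $B_{j,s_0}$. If $|s-s_0|>d$, then Lemma 4.1(b) gives

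$$1-\rho(s)\ge c\min\{e^{-|s|},d^2\}\ge\theta g_j(s)$$

for small $\theta$. If $|s-s_0|\le d$, then $2\eta=\theta g_j(s_0)$ for small $\theta$. In this case Theorem 2.1 and Lemma 4.1(a) give

$$1-\rho(s)\ge\frac{2\eta e^{-d}}{1+\eta}\ge(1-\varepsilon)\theta g_j(s).$$

All restrictions on $\theta$ depend only on $\mathcal I$, $\varepsilon$ and the $g_j$. The last assertion follows by comparing $\ln\alpha^*$ with a maximum point of $g_j$ in $\mathcal I$. $\square$

In particular, the spectral radius can have arbitrarily many local minima.

**Remark 4.7.** We have not closed the gap between (3.3) and the second condition in (4.2). Nor do we describe the possible curves when the two medians are far apart.

## 5 Estimation of Optimal Parameters from Spectral Data

The estimates proposed in [2] use the extreme eigenvalues of $H$ together with $\|S\|$ or the spectral radius of $H^{-1}S$. The last quantity is the maximum of $|\operatorname{Im}z|/\operatorname{Re}z$ over the field of values of $A$. Hence these estimates depend only on the spectral data. The following theorem shows what such a procedure can achieve on general matrices.

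**Theorem 5.1.** (i) *Let $A$ be positive definite, and suppose that $\min_sN(s)\le k$. Then $N\le26k$ for at least one of the parameters*

$$\alpha=\mu\,e^{j/(3k)},\qquad \mu\in\{m_n,m_{n+1}\}\setminus\{0\},\quad j\in\mathbb Z,\quad |j|\le3k\ln(8k)+1 .$$

(ii) *There is an absolute constant $k_0$ with the following property. For every $k\ge k_0$ and every $\varepsilon>0$, there are at least $ck\ln k$ real positive definite matrices with the same spectral data such that*

- *each of them satisfies $\min_sN(s)\le k$; and*
- *every $\alpha>0$ gives $\rho\ge1-\varepsilon$ for all of them, with at most one exception.*

*Proof.* (i) Let $N(t)\le k$. Then $\psi(t)\ge1/(2k)$, so $|t-\ln\mu|\le\ln(8k)$ for a median $\mu$ by (3.1). One of the listed parameters therefore has $|s-t|\le1/(6k)$. By (3.2), $\psi(s)\ge1/(4k)$, and hence $N(s)\le8\pi k\le26k$.

(ii) Let $C_0$ be the constant $C$ of Theorem 4.3, and put $h=4C_0/k$. We may assume that $\varepsilon\le h\le\frac14$. Let $\mathcal I=[-\ln(2/\varepsilon),\ln(2/\varepsilon)]$. For each integer $j$ with $|2hj|\le\ln(1/h)$, define

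$$g_j(s)=\frac{(h-|s-2hj|)_+^2}{4h},\qquad R_j(s)=\max\{\varepsilon/2,\ g_j(s)\}.$$

There are at least $ck\ln k$ such integers if $k_0$ is large.

We check that $R_j$ is admissible. On the support of $g_j$ we have $e^{-|s|}\ge he^{-h}\ge h/4\ge g_j(s)$. So $R_j(s)\le e^{-|s|}$ on $\mathcal I$. The function $\sqrt{g_j}$ has Lipschitz constant $1/(2\sqrt h)$, whence $g_j(t)\le2g_j(s)+(t-s)^2/(2h)$. It follows that

$$r_s(t)\le\min\{t^2/(2h),\ h/4\},$$

and the integral in (4.2) is at most $\frac34$.

Let $A_j$ be the matrices given by Theorem 4.3. Since $R_j(2hj)\ge h/4$, the matrix $A_j$ has $N(2hj)\le k$. If $|s-2hj|\ge h$, then $1-\rho(s)\le\varepsilon/2$ for $s\in\mathcal I$, and $1-\rho(s)\le2e^{-|s|}\le\varepsilon$ for $s\notin\mathcal I$. The intervals $|s-2hj|<h$ are disjoint, so the proof is complete. $\square$

Thus two numbers, the medians, generate a successful list of $O(k\ln k)$ candidates. On the other hand, any rule that produces fewer than $ck\ln k$ candidates from $k$ and the full spectral data fails on some real matrix with $\min_s N(s)\le k$: all its candidates are as slow as we please.

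**Remark 5.2.** A single block already shows how badly the parameter $\tilde\alpha$ of Theorem 2.1 can behave. Take $s_0=0$, $r(t)=t^2$ and $\mathcal I=[-1,1]$ in Lemma 4.1. Then $\tilde\alpha=1$ and $\kappa(H)=\eta^{-2}$. We have $N\ge\frac14\sqrt{\kappa(H)}$ at $\tilde\alpha$, whereas $N\le C$ at both $2\tilde\alpha$ and $\tilde\alpha/2$.

**Remark 5.3.** Theorem 5.1(ii) does not apply to rules that use further information, such as the eigenvalues of $A$ itself or traces of products of $H$ and $S$ as in [9]. It also does not exclude good spectral estimates for structured classes, such as those tested in [2].

## 6 Proof of Lemma 4.1

The construction uses two modes whose frequencies cross at $s_0$ and which lose energy through a common channel. At the crossing, one combination of them avoids the loss. This mechanism is known in resonance theory from the work of Friedrich and Wintgen [7]. To control the recovery away from $s_0$, we combine 2-by-2 matrices, one for each dyadic scale.

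Since $r$ is nondecreasing, $\int_t^{2t}r(x)x^{-2}\,dx\ge r(t)/(2t)$. Hence (4.1) implies

$$r(t)\le2t\quad(0\le t\le\tfrac12),\qquad\sum_{k\ge1}2^kr(2^{-k})\le2.\tag{6.1}$$

**Lemma 6.1.** *There are real symmetric matrices $\Gamma$ and $J$ such that $\Gamma$ is singular, $0\le\Gamma\le\frac14I$, $\frac14I\le J\le\frac34I$, and*

$$\sigma_{\min}(\Gamma+\mathrm ixI+\mathrm i\Delta J)\ge c\,\bigl(r(4d)+d^{3/2}\bigr)$$

*for all real $x$ and $\Delta$ with $\eta\le d:=|x|+|\Delta|\le\frac1{32}$.*

*Proof.* Choose $m\ge5$ with $2^{-m}\le\eta/4$, and put

$$\tau_k=\frac{2^kr(2^{4-k})+2^{-k/2}}{132},\qquad k=5,\ldots,m .$$

By (6.1), $\sum\tau_k\le\frac14$. Consider the tensor product of copies of $\mathbb C^2$ indexed by these $k$. Let $D_k$ and $X_k$ act on the $k$th factor as

$$\begin{bmatrix}0&0\\0&1\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix},$$

respectively, and as the identity on the other factors. Define

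$$\Gamma=\sum\tau_k2^{-k}D_k,\qquad J=\tfrac12I+\sum\tau_kX_k .$$

Then $\Gamma$ is singular, and the bounds on $\Gamma$ and $J$ hold. Write $Y=\Gamma+\mathrm ixI+\mathrm i\Delta J$.

If $|\Delta|\le d/4$, then $xI+\Delta J$ is definite, with eigenvalues of modulus at least $d/2$. So $\sigma_{\min}(Y)\ge d/2$, which suffices by (6.1).

Otherwise, choose $k\in\{5,\ldots,m\}$ with $2^{-k-1}<|\Delta|\le2^{-k}$. Then $d\le2^{2-k}$. In

$$Y=\mathrm i(x+\Delta/2)I+\sum_j\tau_j(2^{-j}D_j+\mathrm i\Delta X_j),$$

the summands commute and have positive semidefinite Hermitian parts. Thus, for $t\ge0$,

$$\|e^{-tY}\|\le\|e^{-t\tau_k2^{-k}Z}\|,\qquad Z=\begin{bmatrix}0&\mathrm i\vartheta\\ \mathrm i\vartheta&1\end{bmatrix},\qquad\vartheta=2^k\Delta .$$

As $|\vartheta|>\frac12$, both eigenvalues of $Z$ have real part $\frac12$ and modulus $|\vartheta|$. Since $\|Z\|_F^2=1+2\vartheta^2$, the off-diagonal entry in a Schur form of $Z$ has modulus $1$. So $\|e^{-tZ}\|\le(1+t)e^{-t/2}$. Integrating over $t\ge0$, we obtain

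$$\sigma_{\min}(Y)=\|Y^{-1}\|^{-1}\ge\tau_k2^{-k}/6\ge c\,\bigl(r(4d)+d^{3/2}\bigr).\qquad\square$$

We now prove Lemma 4.1. Replacing $(H,S,\alpha)$ by $(H^{-1},S^{-1},1/\alpha)$ changes the signs of both $C_H$ and $C_S$, and leaves $T$ unchanged. Our $S$ will be nonsingular, so it suffices to treat the case $\alpha_0:=e^{s_0}\le1$. Then $\eta\le\alpha_0/2$.

**The matrices.** With $\Gamma$ and $J$ from Lemma 6.1, define the orthogonal matrices

$$Q=\begin{bmatrix}(I-J)^{1/2}&-J^{1/2}\\ J^{1/2}&(I-J)^{1/2}\end{bmatrix},\qquad Q_0=\frac1{\sqrt2}\begin{bmatrix}I&-I\\ I&I\end{bmatrix}.$$

Put $H_0=\alpha_0(\eta I+\Gamma)$, so that $0<H_0<I$, and let

$$H=\frac{\alpha_0}\eta I\ \oplus\ Q\begin{bmatrix}H_0&0\\0&I\end{bmatrix}Q^T,\qquad H'=I\ \oplus\ Q_0\begin{bmatrix}H_0&0\\0&(\alpha_0/\eta)I\end{bmatrix}Q_0^T,$$

$$S=\left(\frac{\mathrm i}{2L}\begin{bmatrix}I&I\\ I&I\end{bmatrix}+\frac{\mathrm iL}2\begin{bmatrix}I&-I\\ -I&I\end{bmatrix}\right)\oplus(-\mathrm i\alpha_0I),\qquad L>1 .$$

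These are 3-by-3 block matrices, and vectors are partitioned accordingly. The eigenvalues of $S$ are $\mathrm i/L$, $\mathrm iL$ and $-\mathrm i\alpha_0$, with equal multiplicities. So (a) holds.

Let $\xi$ be a unit null vector of $\Gamma$. If $\alpha_0=1$, then the vectors $(0,\pm\xi,\xi)/\sqrt2$ give the two points in (d), with $b=(L+1/L-2)/4$. So (d) holds for large $L$.

As $L\to\infty$, the matrix $C_S$ converges, uniformly on compact sets of $s$, to

$$U=\begin{bmatrix}0&I&0\\ I&0&0\\0&0&\zeta I\end{bmatrix},\qquad\zeta=\frac{\alpha+\mathrm i\alpha_0}{\alpha-\mathrm i\alpha_0}.$$

Note that $|\zeta|=1$, $\operatorname{Im}\zeta>0$ and $\operatorname{Re}\zeta=\tanh(s-s_0)$. The lower bounds in (b) and (c) are bounded away from zero on $\mathcal I$, and the inequality for $\rho(s_0)$ is strict. Hence it suffices to prove (b) and (c) with $U$ in place of $C_S$, and then to take $L$ large and halve $c$. We work with $UC_H$, which is unitarily similar to $C_HU$.

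**The slow mode.** Let $\alpha=\alpha_0$, so that $\zeta=\mathrm i$, and take

$$y=\bigl(-\mathrm i(I-J)^{1/2}\xi,\ (I-J)^{1/2}\xi,\ J^{1/2}\xi\bigr).$$

Then

$$UC_Hy=\frac{1-\eta}{1+\eta}\,(y_2,\,-y_1,\,\mathrm iy_3)=\mathrm i\,\frac{1-\eta}{1+\eta}\,y .$$

Thus $1-\rho(s_0)\le2\eta/(1+\eta)<2\eta$.

**An energy estimate.** Let $G$ be either $H$ or $H'$. Fix $s$, a number $z$ with $|z|=1$, and a unit vector $y$. Put

$$g=(zI-UC_G)y,\qquad\delta=\|g\|,\qquad\varepsilon=(\delta e^{|s|})^{1/2}.$$

If $\varepsilon$ exceeds a small absolute constant $\varepsilon_0$, then $\delta\ge\varepsilon_0^2e^{-|s|}$, which is enough for both (b) and (c). So assume that $\varepsilon\le\varepsilon_0$. Then $\delta\le\varepsilon^2$. The constants in the $O$-terms below are absolute and independent of $\varepsilon_0$.

Write $p=\alpha(\alpha I+G)^{-1}y$ and $q=Gp/\alpha$. Then $y=p+q$ and $C_Gy=p-q$, and

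$$4p^*q=1-\|C_Gy\|^2\le2\delta .$$

On an eigenspace of $G$ with eigenvalue $\lambda$, the components of $p$ and $q$ satisfy $p^*q=(\lambda/\alpha)\|p\|^2=(\alpha/\lambda)\|q\|^2$. Consequently,

$$\|P_{\ge1}\,p\|\le\varepsilon,\qquad\|P_{\le1}\,q\|\le\varepsilon,\tag{6.2}$$

where $P_{\ge1}$ and $P_{\le1}$ are the spectral projectors of $G$ for $\lambda\ge1$ and $\lambda\le1$.

**Proof of (c).** Let $G=H'$, and define $D$ by $Dy=(0,y_3,y_2)$. On the three invariant subspaces where $H'$ acts as $I$, $H_0$ and $(\alpha_0/\eta)I$, the matrix $D$ equals $0$, $I$ and $-I$, respectively. The components of $C_{H'}y-Dy$ in these subspaces are those of $p-q$, $-2q$ and $2p$. By (6.2), $(zI-UD)y=O(\varepsilon)$.

On the other hand, $UDy=(y_3,0,\zeta y_2)$. So $UD$ is a contraction with $(UD)^3=0$, and $\|(zI-UD)^{-1}\|\le3$. This is a contradiction if $\varepsilon_0$ is small, and (c) follows.

**Proof of (b).** Let $G=H$. The three components of $g$ are

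$$\begin{aligned}g_1&=z(p_1+q_1)-(p_2-q_2),\\ g_2&=z(p_2+q_2)-(p_1-q_1),\\ g_3&=z(p_3+q_3)-\zeta(p_3-q_3).\end{aligned}$$

Eliminating $q_1$, we get

$$\begin{aligned}(z^2+1)p_2+(z^2-1)q_2&=zg_2-g_1+2zp_1,\\ (z-\zeta)p_3+(z+\zeta)q_3&=g_3 .\end{aligned}\tag{6.3}$$

Write $(p_2,p_3)=Q(u,v)$. By (6.2), each of $p_1$, $v$, $q_2$ and $q_3$ has norm at most $\varepsilon$. The formula for $g_1$ gives $\|q_1\|\le\|u\|+O(\varepsilon)$, and so $1=\|y\|\le2\|u\|+O(\varepsilon)$. Therefore

$$\tfrac13\le\|u\|\le1,\qquad\|p_2\|,\ \|p_3\|\ge\tfrac12\|u\|-\varepsilon\ge\tfrac17 .$$

Now (6.3) shows that $z^2+1$ and $z-\zeta$ are $O(\varepsilon)$. Since $\operatorname{Im}\zeta>0$, it follows that

$$z=\mathrm i+O(\varepsilon),\qquad\zeta=\mathrm i+O(\varepsilon),\qquad s-s_0=O(\varepsilon).$$

In particular, $\delta\ge1-\|C_H\|\ge\eta e^{-|s-s_0|}$ and $\|p_1\|\le\eta\alpha/\alpha_0$ give

$$\eta=O(\delta),\qquad p_1=O(\delta).\tag{6.4}$$

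It remains to show that $r(|s-s_0|)=O(\delta)$. Define $x$ and $\Delta$ by

$$\mathrm ix=\frac\alpha{\alpha_0}\cdot\frac{z^2+1}{z^2-1},\qquad\mathrm i(x+\Delta)=\frac\alpha{\alpha_0}\cdot\frac{z-\zeta}{z+\zeta}.$$

They are real because $|z|=|\zeta|=1$, and $d:=|x|+|\Delta|=O(\varepsilon)$. Moreover,

$$|\tanh(s-s_0)|\le|z-\mathrm i|+|z-\zeta|\le(1+O(\varepsilon))(|x|+2|x+\Delta|),$$

so that $|s-s_0|\le4d$.

Divide the two equations in (6.3) by $z^2-1$ and $z+\zeta$, respectively, and multiply the resulting system by $(\alpha/\alpha_0)Q^T$. Put $W=(J(I-J))^{1/2}$, so that $\|W\|\le\frac12$. Using (6.4), we obtain

$$\begin{aligned}(\Gamma+\mathrm ixI+\mathrm i\Delta J)u+\mathrm i\Delta Wv&=O(\delta),\\ \mathrm i\Delta Wu+\bigl(\alpha_0^{-1}I+\mathrm ixI+\mathrm i\Delta(I-J)\bigr)v&=O(\delta).\end{aligned}$$

Since $\alpha_0\le1$, the second equation gives $\|v\|\le|\Delta|\,\|u\|+O(\delta)$. The first one, together with $\|u\|\ge\frac13$, then yields

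$$\sigma_{\min}(\Gamma+\mathrm ixI+\mathrm i\Delta J)\le d^2+O(\delta).$$

If $d\ge\eta$, then Lemma 6.1 gives

$$c\,r(4d)+c\,d^{3/2}\le d^2+O(\delta).$$

For small $\varepsilon_0$ we have $d^2\le c\,d^{3/2}$, and hence $r(4d)=O(\delta)$. If $d<\eta$, then $r(4d)\le8\eta=O(\delta)$ by (6.1) and (6.4). In both cases,

$$\eta+r(|s-s_0|)\le\eta+r(4d)\le C\delta .$$

Since $z$ and $y$ were arbitrary, (b) follows, and Lemma 4.1 is proved. $\square$
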